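# THE CONSTANT IN IGLEHART'S CONJECTURE AND THE APPROACH TO THE LIMIT IN THE DYNAMIC INVENTORY MODEL WITH A LARGE SET-UP COST

Claude

*Autonomous unpublished manuscript*

## 0. Summary.

We consider the classical inventory model with backlogging, linear holding and shortage costs, and a set-up cost $K\to\infty$. The demand has a positive variance and a finite third moment, and it either has a density or is integer-valued with span one. The unit shortage cost exceeds the unit purchase cost.

The limit of the minimal $n$-period cost minus $n$ times the minimal average cost is known up to a constant. We determine this constant with an error $o(\sqrt K)$; it is of order $\sqrt K\log K$. To the same accuracy we describe the approach to the limit, which takes a number of periods of order $K$. For a demand with a density the answers are explicit in terms of the digamma function and a theta function. For an integer demand the constant contains a further term of order $\sqrt K$ that oscillates with $K$.

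## 1. Introduction.

Let $v_n(x)$ be the minimal total expected cost in the $n$-period inventory model with initial stock $x$, and let $g$ be the minimal average cost. Iglehart [8] conjectured that $v_n(x)-ng$ converges when there is a positive set-up cost. Under conditions on the demand distribution, Hordijk and Tijms [5,6,7] proved that the limit exists and equals $v(x)+\gamma$, where $v$ is an explicit function. Their arguments leave $\gamma$ undetermined, and the optimality equation cannot supply it, since that equation is unchanged when a constant is added to $v$. In this paper we ask what $\gamma$ is, and how long the horizon must be before the limit applies. We answer both questions for a large set-up cost.

For a fixed $(s,S)$ policy the corresponding limit was found by Tijms [17]. For the optimal policy, [6] gives a turnpike theorem, and [16] gives geometric convergence in finite Markov decision problems. These results concern a fixed model. Expansions for a large set-up cost go back to Roberts [13] and concern the infinite period model, while Schwarz [15] treated a finite horizon with deterministic demand. We know of no earlier asymptotic formula for $\gamma$ or for the approach to it.

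We shall show that the position of the end of the horizon within the order cycle behaves like a controlled diffusion on a circle. Several of our tools are borrowed. The logarithmic transformation is that of Hopf [4] and Cole; Kappen [9] used it to steer a diffusion towards one of several targets. Comparing a monotone recursion with smooth test functions is the method of Barles and Souganidis [1]. Harmonic sums of correction costs also occur in on-line knapsack problems [12].

Section 2 introduces the limit equation, section 3 states the results for the inventory model, and the appendix contains their proofs.

## 2. The asymptotic behaviour of the limit equation.

Let $\langle y\rangle$ be the distance from $y$ to the nearest integer. For $t>0$, let

$$\vartheta(y,t)=\frac1{\sqrt{2\pi t}}\sum_{j\in\mathbb Z}e^{-(y-j)^2/2t}=1+2\sum_{j\ge1}e^{-2\pi^2j^2t}\cos 2\pi jy. \tag{2.1}$$

Let $\phi$ be a bounded Lipschitz function with $\phi(0)=0$, and write $|\phi|$ for its supremum norm. We consider functions of period one in $y$ satisfying

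$$\omega_t=\tfrac12\omega_{yy}-\tfrac12\omega_y^2+\phi(\omega_y). \tag{2.2}$$

Since $\vartheta_t=\frac12\vartheta_{yy}$, the function $\omega^0=-\log\vartheta$ is a solution for $\phi=0$.

For smooth $\phi$ and $t_0>0$, equation (2.2) has a unique smooth solution $\omega^{\phi,t_0}$ on $t\ge t_0$ that equals $\omega^0$ at $t=t_0$. This is classical [10], because the maximum principle bounds $\omega_y$. The same principle gives

$$|\omega^{\phi,t_0}-\omega^0|\le|\phi|t,\qquad |\omega^{\phi,t_0}-\omega^{\phi',t_0'}|\le|\phi-\phi'|t+(|\phi|+|\phi'|)\max(t_0,t_0'). \tag{2.3}$$

For general $\phi$ we may therefore define $\omega^\phi$ as the limit of $\omega^{\phi',t_0}$, where $t_0\to0$ and the smooth functions $\phi'$ tend uniformly to $\phi$. The function $\omega^\phi$ is continuous on $t>0$, is non-decreasing in $\phi$, and satisfies

$$|\omega^\phi-\omega^0|\le|\phi|t,\qquad|\omega^\phi-\omega^{\phi'}|\le|\phi-\phi'|t. \tag{2.4}$$

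For a smooth solution $\omega$, integration by parts over a period and Wirtinger's inequality give
$$\frac d{dt}\int\omega_y^2=-\int\omega_{yy}^2\le-4\pi^2\int\omega_y^2 .$$
Since $\phi(0)=0$, moreover, $\max_y\omega$ does not increase and $\min_y\omega$ does not decrease. Together with (2.3), this shows that for some constant $\Omega(\phi)$,

$$\lim_{t\to\infty}\omega^\phi(y,t)=\Omega(\phi),\quad\text{uniformly in $y$ and for $|\phi|$ bounded.} \tag{2.5}$$

By (2.4) and (2.5), $\Omega$ is continuous in the supremum norm and bounded on bounded sets, and $\Omega(0)=0$. Finally, if $\phi$ does not vanish identically,

$$\phi\ge0\ \text{ implies }\ \Omega(\phi)>0,\qquad \phi\le0\ \text{ implies }\ \Omega(\phi)<0. \tag{2.6}$$

Indeed, let $0\le\phi'\le\phi$ with $\phi'$ smooth and $\phi'(r)>0$. Take $t_0$ so small that $\omega^0_y(\cdot,t_0)$ assumes the value $r$, and put $\omega=\omega^{\phi',t_0}$, so that $\omega\le\omega^\phi$. The integral $\int e^{-\omega}$ equals one at $t_0$. Its derivative $-\int e^{-\omega}\phi'(\omega_y)$ is never positive and is negative at $t_0$. Hence $e^{-\Omega(\phi)}<1$. The other case is symmetric.

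## 3. A limit theorem for a large set-up cost.

The demands $\xi_1,\xi_2,\dots$ in successive periods are independent copies of a non-negative random variable $\xi$ with mean $\mu$ and variance $\sigma^2$. Put $D_i=\xi_1+\dots+\xi_i$. Delivery is immediate and excess demand is backlogged. An order of $j>0$ units costs $K+cj$. If the stock after ordering is $y$, the expected holding and shortage cost in that period is $L(y)$.

*Assumption 1.* $\sigma^2>0$ and $E\xi^3<\infty$.

*Assumption 2.* Either $\xi$ has a density and stock levels are real (the *continuous case*), or $\xi$ is integer-valued, its possible values have greatest common divisor one, and stock levels are integers (the *discrete case*).

*Assumption 3.* $L(y)=E\{h(y-\xi)^++p(\xi-y)^+\}$, where $h>0$ and $0\le c<p$.

The demand distribution and $h,p,c$ are fixed, and $K\to\infty$.

**A) The finite period model.** Let $v_0=0$ and

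$$v_n(x)=\min_{y\ge x}\{c(y-x)+K1_{\{y>x\}}+L(y)+Ev_{n-1}(y-\xi)\}. \tag{3.1}$$

By Scarf's theorem [14], the minimum is attained by ordering up to a level $S_n$ when $x$ is below a level $s_n$, and not ordering otherwise.

**B) The infinite period model.** Let $g$ be the minimal average cost per period and put $\rho=g-c\mu$. This number is independent of $c$, is continuous in $K$, and tends to infinity with $K$. For large $z$, the smaller root of $L(y)=z$ is $s(z)=\mu-z/p$. For an initial stock $x$, define

$$\tau_z=\min\{i\ge0: x-D_i<s(z)\},\qquad H_z(x)=E\sum_{i<\tau_z}\{L(x-D_i)-z\}. \tag{3.2}$$

Let $\Phi(z)$ be the minimum of $H_z$, attained at $S(z)$. Write $s^*=s(\rho)$, $S^*=S(\rho)$ and $H=H_\rho$. It is known [8,18,2] that the $(s^*,S^*)$ policy is average cost optimal and that

$$K+\Phi(\rho)=0. \tag{3.3}$$

The relative value function is

$$v(x)=H(x)-c(x-s^*). \tag{3.4}$$

Its normalization differs from that in [5] by a constant of modulus at most $c$.

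To state the results, put

$$a=\frac{\mu hp}{2(h+p)},\quad \theta=\frac h{h+p},\quad \nu=\frac{\sigma^2}{\mu^2},\quad T=\frac\rho{2a},\quad Q=\mu T,\quad\lambda=\nu\rho. \tag{3.5}$$

It will appear that $T=\sqrt{K/a}+O(K^{-1/2})$. So, up to $O(K^{-1/2})$, $Q$ is the economic order quantity and $T$ is the length of its cycle. With $\psi=\Gamma'/\Gamma$, let

$$\gamma_0=\frac\lambda2\Big\{\log\frac{\mu Q}{2\pi\sigma^2}-\psi\Big(\frac h{h+p}\Big)\Big\}. \tag{3.6}$$

Let $m=(\mu^2-\sigma^2)/2\mu$. In the continuous case put $\Delta=0$, and in the discrete case put
$$\Delta(z)=\frac h{2\mu}\Big\langle m+\frac zh\Big\rangle^2+\frac p{2\mu}\Big\langle\mu-\frac12-\frac zp\Big\rangle^2 .$$
This is the cost of rounding the two critical numbers. Finally, let

$$\phi_K(r)=\frac{\Delta(\rho+2a\nu r)-\Delta(\rho)}{2a\nu^2}. \tag{3.7}$$

Since $\phi_K$ depends continuously on $(\rho/h,\rho/p)$ modulo one, these functions form a relatively compact family in the supremum norm.

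The main result is the following. *Under the assumptions 1–3, for all fixed $\epsilon>0$ and $d\ge0$,*

$$v_n(x)-ng-v(x)=\gamma_0+\lambda\,\omega^{\phi_K}\Big(\frac{n\mu-(x-s^*)^+}{Q},\frac{n\sigma^2}{Q^2}\Big)+o(\sqrt K) \tag{3.8}$$

*uniformly in $n\ge\epsilon K$ and $x\le S^*+d$.* In the continuous case this reads

$$v_n(x)-ng-v(x)=\gamma_0-\lambda\log\vartheta\Big(\frac{n\mu-(x-s^*)^+}{Q},\frac{n\sigma^2}{Q^2}\Big)+o(\sqrt K). \tag{3.9}$$

Letting $n\to\infty$ in (3.8), we find that *the constant in Iglehart's conjecture is*

$$\gamma=\gamma_0+\lambda\,\Omega(\phi_K)+o(\sqrt K),\qquad\text{so that}\qquad \gamma\sim\frac{\sigma^2}{2\mu^2}\sqrt{aK}\,\log K. \tag{3.10}$$

We do not use the existence of the limit: (3.10) holds for the upper and the lower limit of $v_n(x)-ng-v(x)$, for $x\le S^*+d$. In the continuous case $\Omega(\phi_K)=0$. *In the discrete case $\Omega(\phi_K)$ is bounded, but*

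$$\liminf_{K\to\infty}\Omega(\phi_K)<0<\limsup_{K\to\infty}\Omega(\phi_K). \tag{3.11}$$

By (2.5), the left-hand side of (3.8) is within $o(\sqrt K)$ of a constant when $n/K\to\infty$. By (2.4), this is false when $n/K$ tends to a sufficiently small positive number. The horizon needed is thus of the order of the square of the cycle length.

The policy is at least as slow to settle. *For each $d$ there is an $\epsilon>0$ such that, for all large $K$,*

$$|s_n-s^*|+|S_n-S^*|>d\qquad\text{for some }n\ge\epsilon K. \tag{3.12}$$

*Remark 3.1.* The form of $\gamma_0$ can be understood as follows. It is cheapest for the horizon to end just when an order falls due. The length of a cycle has variance about $\nu T$, and shifting its mean by $r$ periods costs about $ar^2$.

The random error in the $k$-th cycle from the end can be corrected in the $k-1$ later cycles and at the reorder point of that cycle, which counts as a fraction $\theta$ of a cycle. The correction costs $a\nu T/(k-1+\theta)$. Summation produces the logarithm and the digamma function. The sum is cut off when $k$ is of order $T$, because it then becomes better to change the number of orders.

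*Remark 3.2.* The salvage function $v_0(x)=-cx$ reduces to the case $c=0$ and adds $-cs^*$ to the right-hand side of (3.8). We obtain no rate for the term $o(\sqrt K)$, and no upper bound for the turnpike horizon to match (3.12).

## Appendix.

Throughout, the assumptions 1–3 hold and $K$ is large. The implied constants, and positive constants denoted by $\kappa$, depend only on the demand distribution, on $h,p,c$, and on parameters declared fixed. We write $\|\cdot\|$ for the $L^2$ norm of a random variable, and put
$$\alpha=h\mu/2,\qquad\beta=p\mu/2,\qquad \hat y=(y-m)/\mu,\qquad M_i=D_i/\mu-i .$$
Then $1/a=1/\alpha+1/\beta$, $\theta=a/\beta$, $\rho=2aT$ and $\lambda=2a\nu T$. Given an initial level $x$, we write $Y_i=x-D_i$.

We use the key renewal theorem [3, chap. XI] and Lorden's inequality [11]: the overshoot $R$ of a random walk with non-negative steps $\eta$ over any level satisfies $ER^2\le\frac43E\eta^3/E\eta$. Since $\xi\ge0$, Chernoff's bound gives

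$$\Pr(D_i\le\tfrac34\mu i)\le e^{-\kappa i}. \tag{1}$$

Define
$$U_z(y)=\alpha(\hat y^+)^2-\beta(\hat y^-)^2-z\hat y,\qquad U=U_\rho .$$

**Lemma 1.** *Let $z\to\infty$.*

*(a) There is a function $J_z$ with $\Phi(z)\le J_z\le\min(H_z,0)$ and $J_z=H_z$ on $y\le S(z)$, such that $J_z(y)\le L(y)-z+EJ_z(y-\xi)$ for all $y$. Hence $E\sum_{i<\tau}\{L(Y_i)-z\}\ge\Phi(z)$ for every $x$ and every bounded stopping time $\tau$.*

*(b) Uniformly in $x$ and in $\tau$, where $\tau$ is a bounded stopping time or a first passage time,*
$$E\sum_{i<\tau}\{L(Y_i)-z\}=U_z(x)-EU_z(Y_\tau)+O(1). \tag{2}$$
*Also $H_z(x)=U_z(x)-U_z(\min(x,m-z/p))+O(1)$, and $S(z)=m+z/h+O(1)$.*

*(c) For some constant $\kappa_0$, $\ \Phi(z)=-z^2/4a+\kappa_0+\Delta(z)+o(1)$.*

*Proof.* (a) The argument is in the spirit of [18]. Let $s'$ be the larger root of $L(y)=z$. Put $J_z=H_z$ on $y\le s'$ and $J_z=\Phi(z)$ on $y>s'$. We have $H_z=0$ below $s(z)$, and $H_z(y)=L(y)-z+EH_z(y-\xi)$ for $y\ge s(z)$. It follows that $H_z\le0$ on $y\le s'$ and that $S(z)\le s'$. The inequality for $J_z$ is an equality on $[s(z),s']$, and it holds elsewhere because $L\ge z$ there. Optional stopping gives the last assertion.

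(b) The function $\ell(y)=L(y)-z-U_z(y)+EU_z(y-\xi)$ is continuous and does not depend on $z$. Since $\mu-m=E\xi^2/2\mu$, it vanishes for $y\le\min(0,m)$, and for $y\ge m$,
$$\ell(y)=(h+p)\Big[E(\xi-y)^+-\frac1{2\mu}E\{(\xi+m-y)^+\}^2\Big].$$
By assumption 1, $|\ell|$ is directly Riemann integrable, so $E\sum_{i\ge0}|\ell(Y_i)|$ is bounded in $x$. Optional stopping gives (2), with remainder $E\sum_{i<\tau}\ell(Y_i)$. For first passage times, truncate $\tau$ and use Lorden's inequality to pass to the limit.

Observe that
$$U_z(y)=\frac{z^2}{4\beta}-\frac p{2\mu}\Big(y-m+\frac zp\Big)^2\ \ (y\le m),\qquad U_z(y)=\frac h{2\mu}\Big(y-m-\frac zh\Big)^2-\frac{z^2}{4\alpha}\ \ (y\ge m). \tag{3}$$
For $x\ge s(z)$, with $R=s(z)-Y_{\tau_z}$, we therefore have
$$H_z(x)=U_z(x)-\frac{z^2}{4\beta}+\frac p{2\mu}E(\mu-m-R)^2+E\sum_{i\ge0}\ell(Y_i). \tag{4}$$
The last two terms are bounded. Since $H_z=0$ below $s(z)$, the remaining assertions of (b) follow from (3).

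(c) Let $x=z/h+O(1)$. By the key renewal theorem the last term in (4) converges. In the continuous case the term before it converges too.

In the discrete case, write $s=s(z)$ and $R=s-\lceil s\rceil+1+R'$, where $R'\ge0$ is an integer. The first two moments of $R'$ converge, and $ER'\to E\xi(\xi-1)/2\mu=\mu-m-\frac12$. Hence $E(\mu-m-R)^2$ equals a constant plus $\langle s-\frac12\rangle^2+o(1)$. Minimizing (4) over the admissible $x$ gives (c). ∎

By (3.3) and lemma 1, $K=aT^2+O(1)$ and $S^*-s^*=Q+O(1)$.

A *cycle* is a pair $(S,\tau)$, where $S$ is a stock level and $\tau\ge1$ is a bounded stopping time. With $Y_i=S-D_i$, put
$$C=K+E\sum_{i<\tau}\{L(Y_i)-\rho\},\qquad A=\hat S-(1-\theta)T,\qquad V=-\hat Y_\tau-\theta T,\qquad Z=A+V.$$
By lemma 1(a), $C\ge0$. By the definitions and Wald's identities,
$$\tau-T=Z-M_\tau,\qquad EM_\tau=0,\qquad EM_\tau^2=\nu E\tau=\nu(T+EZ). \tag{5}$$

**Lemma 2.** *(a) We have $C=EP+O(1)$, where $P=aT^2+U(S)-U(Y_\tau)$. Moreover,*
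$$aZ^2\le P\le\alpha A^2+\beta V^2 .$$
*The second inequality is an equality if $\hat Y_\tau\le0\le\hat S$; otherwise $P\ge\kappa T^2$.*

*(b) We have $\|\tau-T\|=\sqrt{\nu T}+O(\|Z\|)$ and, uniformly in $\delta>0$,*
$$E\{M_\tau^2\min(1,\delta|M_\tau|)\}=O(\delta T^{3/2}+\sqrt T+\|Z\|).$$
*The same bound holds with $\tau-T$ in place of $M_\tau$ if $\|Z\|^2$ is added to it.*

*Proof.* (a) The first assertion is (2). Write
$$P=aT^2+\int_{\hat Y_\tau}^{\hat S}(2\alpha y^++2\beta y^--\rho)\,dy .$$
The interval has length $l=T+Z$, and the integral of $2\alpha y^++2\beta y^-$ over any interval of length $l$ is at least $al^2$. So $P\ge a(l-T)^2$. The upper bound and the case of equality follow by completing squares. If $\hat Y_\tau>0$, then $P\ge aT^2-\rho^2/4\alpha=\theta aT^2$. Similarly, $\hat S<0$ gives $P\ge(1-\theta)aT^2$.

(b) The first assertion follows from (5). For $j=\lfloor T\rfloor$ we have $E|M_j|^3=O(T^{3/2})$ and
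$$E(M_\tau-M_j)^2=\nu E|\tau-j|=O(\sqrt T+\|Z\|).$$
Now use (5) and the inequality $(y+y')^2\min(1,\delta|y+y'|)\le8\delta|y|^3+4y'^2$. ∎

We next reduce (3.1) to a recursion in one variable. Put $u_n(x)=v_n(x)+c(x-s^*)-ng$, so that $v_n-ng-v=u_n-H$. Then $u_0(x)=c(x-s^*)$ and $u_n=\mathcal Lu_{n-1}$, where
$$\mathcal Lf(x)=\inf_{y\ge x}\{K1_{\{y>x\}}+L(y)-\rho+Ef(y-\xi)\}.$$
For $n\ge1$, let $G_n(y)=L(y)-\rho+Eu_{n-1}(y-\xi)$ and $w(n)=K+\min G_n$. Let $w(0)=0$. We have
$$\min\{G_n,w(n)\}\le u_n\le G_n .$$
Since $c<p$, induction shows that $G_n$ and $u_n$ are non-increasing on $y\le0$, and so $u_n\le w(n)$ there.

Iterating these bounds gives, for every cycle with $\tau\le n$ and with $Y_\tau\le0$ on $\{\tau<n\}$,
$$w(n)\le C+Ew(n-\tau)+cE\{Y_n-s^*;\ \tau=n\}. \tag{6}$$
Now let $c=0$. Let $S$ minimize $G_n$, and stop at the first $i\ge1$ for which $i=n$ or $G_{n-i}(Y_i)>w(n-i)$. This cycle satisfies
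$$w(n)\ge C+Ew(n-\tau). \tag{7}$$
In particular $w\ge0$ when $c=0$. Both (6) and (7) also hold for $u_n(x)$ in place of $w(n)$, if we start at $x$, omit $K$, and allow $\tau=0$.

For $k\ge1$, define
$$a_k=\frac a{k-1+\theta},\qquad b_k=\nu T(a_1+\dots+a_k),\qquad F_k(n)=\frac{a(n-kT)^2}k+b_k .$$
Let $b_0=0$, $F_0(0)=0$, and $F_0(n)=\infty$ for $n>0$. Given $n$, $k$ and a cycle, put $W=n-kT-A+M_\tau$. By (5), $n-\tau-(k-1)T=W-V$. Completing squares, we get for $k\ge2$
$$\beta V^2+F_{k-1}(n-\tau)=a_kW^2+b_{k-1}+\frac{\beta(k-1)}{k-1+\theta}\Big(-\hat Y_\tau-\theta\frac{n-\tau}{k-1}\Big)^2. \tag{8}$$
For $k=1$ and $\tau=n$, (8) holds without the last term. Also, for $k\ge1$,
$$\alpha A^2+a_k(n-kT-A)^2+b_k=F_k(n)+(\alpha+a_k)\{\hat S-(1-\theta)n/k\}^2. \tag{9}$$

**Lemma 3.** *Uniformly in $n\ge0$ and $k\ge1$,*
$$w(n)\le(1+T^{-1/2})F_k(n)+O(k+\sqrt T).$$
*In particular, $w(n)\le O(T^2)$ for $n\le T^3$.*

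*Proof.* Put $\eta=T^{-1/2}$. We use induction on $k$ and show that step $k$ adds $O(1+\sqrt T/k^2)$ to the error. If $n\le(k-1)T$, then $F_{k-1}(n)\le F_k(n)$ and there is nothing to prove. So let $n>(k-1)T$, and choose $S$ with $\hat S=(1-\theta)n/k+O(1)$.

For $k=1$, take $\tau=n$. The last term of (6) is then at most $-c\mu EV$.

For $k\ge2$, the quantity $R_i=-\hat Y_i-\theta(n-i)/(k-1)$ is a random walk with steps $\xi/\mu+\theta/(k-1)$ and a negative initial value of size $O(n)$. Stop when $R_i>1$ or $i=n$. Then $Y_\tau<0$ on $\{\tau<n\}$. Since $\hat S\le n/2+O(1)$, (1) gives $\Pr(\tau=n)=O(e^{-\kappa n})$. Hence the last term of (6) is at most $O(1)$, and Lorden's inequality gives $ER_\tau^2=O(1)$.

Put $\Pi=E(\alpha A^2+\beta V^2)$. In both cases (5), (8) and (9) yield
$$\Pi+EF_{k-1}(n-\tau)=F_k(n)+a_k\nu EZ+O(1).$$
Both $EZ$ and $EV$ are $O(\sqrt\Pi)$. By (6), lemma 2(a) and the induction hypothesis, $w(n)$ exceeds $(1+\eta)F_k(n)$ by at most the previous error plus
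$$O(1)+O(k^{-1}\sqrt\Pi)-\eta\Pi\le O(1+\eta^{-1}k^{-2}).$$
For the last assertion, take for $k$ the positive integer nearest to $n/T$. ∎

**Lemma 4.** *Let $c=0$ and $F=\min_{k\ge0}F_k$. For $n\le T^{1.1}$,*
$$w(n)\ge\min\{F(n),T\log^2T\}-O(T^{0.98}).$$

*Proof.* Put $B=T^{5/4}$, $\chi(y)=B(1-e^{-y/B})$ and $\delta=3\beta\nu T/B$. The function $\chi$ is increasing and satisfies $\chi(y+y')\le\chi(y)+y'$ for $y,y'\ge0$.

Suppose that $n\ge1$ and $w(n)<B$, and take the cycle in (7). Let $\mathcal G$ be the event $|\tau-T|\le T/8$. We shall prove that
$$(1-\delta)\chi(F(n))\le C+E\{\chi(F(n-\tau));\mathcal G\}+O(T^{7/8}). \tag{10}$$

Since $C<B$, lemma 2 gives $\hat S\ge0$, $A^2=O(B)$, $\|Z\|^2=O(B)$ and $\Pr(\mathcal G^c)=O(B/T^2)$. In particular $n\ge7T/8$. Let $k\ge1$ be an integer nearest to $n/T$.

On $\mathcal G$, for $j\ne k-1$, we have $|n-\tau-jT|\ge\frac38|j-k+1|T$. Hence $F_j(n-\tau)\ge\kappa T^2/k\ge\kappa T^{1.9}$, and $\chi(F_j(n-\tau))\ge B-1$. It follows that
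$$E\{\chi(F(n-\tau));\mathcal G\}\ge E\chi(F_{k-1}(n-\tau))-O(B^2/T^2). \tag{11}$$

Put $f(y)=\chi(a_ky^2+b_{k-1})$. Then
$$P+\chi(F_{k-1}(n-\tau))\ge\alpha A^2+f(W). \tag{12}$$
If $\hat Y_\tau\le0$, this follows from lemma 2(a) and (8). If $\hat Y_\tau>0$, it holds because $P\ge\kappa T^2\ge\alpha A^2+B$.

Differentiation gives $f''=O(1)$ and $f'''=O(B^{-1/2})$. With $r=(a_ky^2+b_{k-1})/B$ it also gives
$$f''(y)\ge a_k(2-4r)e^{-r}\ge2a_k\{1-3f(y)/B\}.$$
Expand $f$ around $y=n-kT-A$. By (5) and lemma 2(b),
$$Ef(W)\ge(1-\delta)f(y)+a_k\nu T-O(T^{7/8}).$$
By (9), $\alpha A^2+f(y)+a_k\nu T\ge\chi(F_k(n))$. Together with (11), (12) and $C=EP+O(1)$, this proves (10).

On $\mathcal G$ we have $\tau\ge T/2$. Since $C\ge0$ and $w\ge0$, induction on $j$, using (7) and (10), gives
$$(1-\delta)^j\chi(F(n))\le w(n)+O(jT^{7/8})\qquad\text{for }n\le\min(jT/2,T^{1.1}).$$
The cases $n=0$ and $w(n)\ge B$ are trivial here. Take $j=\lceil2T^{0.1}\rceil$ and use $\chi(y)\ge y-y^2/B$. ∎

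Put $t_n=\nu n/T^2=n\sigma^2/Q^2$. The next lemma connects the recursion with (2.2).

**Lemma 5.** *Let $T^{1.1}\le n\le T^3$ and $\max(1,t_n^{-1/2})\le\Lambda\le T^{0.49}$. Let $\omega(y,t)$ be smooth for $t_n/2\le t\le t_n$ and of period one in $y$, with $|\omega|\le T$ and*
$$|\partial_t^i\partial_y^j\omega|\le\Lambda^{2i+j}\qquad(1\le i+j\le3).$$
*Put $f(j)=\gamma_0+\lambda\omega(j/T,t_j)$, and let $\mathcal D$ be the value of $\omega_t-\frac12\omega_{yy}+\frac12\omega_y^2-\phi_K(\omega_y)$ at $(n/T,t_{n-T})$. There is an $\eta=O(\Lambda^3T^{-1/2})+o(1)$, uniform in $n$ and $\omega$, with the following properties.*

*(a) If $w\le f$ at the integers of $[n/2,n)$ and $\mathcal D\ge\eta$, then $w(n)\le f(n)$.*

*(b) If $c=0$, $w\ge f$ at these integers and $\mathcal D\le-\eta$, then $w(n)\ge f(n)$.*

*Proof.* Put $\varepsilon=\Lambda/\sqrt T$. Then $T^{-1/2}\le\varepsilon\le T^{-0.01}$ and $\varepsilon n\ge T$. On the real interval $[n/2,n]$ we have $f^{(j)}=O(\varepsilon^jT^{1-j/2})$ for $j=1,2,3$.

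On $[0,n/2)$, define $f$ in case (a) as the constant $O(T^2)$ of lemma 3, and in case (b) as zero. The assumed inequality between $w$ and $f$ then holds at all integers below $n$.

Write $q=f'(n-T)$, $q'=f''(n-T)$ and $\zeta=\tau-T$. For every cycle with $\tau\le n$,
$$f(n-\tau)=f(n-T)-q\zeta+\tfrac12q'\zeta^2+O\big(\varepsilon^2\zeta^2\min(1,\varepsilon T^{-1/2}|\zeta|)\big). \tag{13}$$
For $\tau\le n/2$ this is Taylor's formula. For $\tau>n/2$ we have $\varepsilon\zeta\ge T/4$, so the minimum equals one and every term is $O(\varepsilon^2\zeta^2)$.

Suppose that $\|Z\|=O(\varepsilon\sqrt T)$. Then (13) and lemma 2(b) give
$$C+Ef(n-\tau)=f(n-T)+\tfrac12\nu Tq'+(C-qE\zeta)+O(\varepsilon^3T). \tag{14}$$
By lemma 1(a),
$$C-qE\zeta=K+qT+E\sum_{i<\tau}\{L(Y_i)-\rho-q\}\ge K+qT+\Phi(\rho+q). \tag{15}$$
By (3.3) and lemma 1(c), the right-hand side of (15) equals
$$-q^2/4a+\Delta(\rho+q)-\Delta(\rho)+o(1).$$
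Periodicity and the chain rule give, with errors $O(\Lambda^4/T)=O(\varepsilon^4T)$,
$$f(n)-f(n-T)\approx2a\nu^2\omega_t,\quad q\approx2a\nu\omega_y,\quad \frac{q^2}{4a}\approx a\nu^2\omega_y^2,\quad\tfrac12\nu Tq'\approx a\nu^2\omega_{yy}.$$
Since $\Delta$ is Lipschitz, we conclude that
$$f(n-T)+\tfrac12\nu Tq'+K+qT+\Phi(\rho+q)=f(n)-2a\nu^2\mathcal D+O(\varepsilon^3T)+o(1). \tag{16}$$
Note that $\varepsilon^3T=\Lambda^3T^{-1/2}$.

For (a), use the cycle $(S(\rho+q),\min(\tau_{\rho+q},n))$. By (1), the effect of the truncation at $n$ and the last term of (6) are exponentially small. So (15) is an equality up to $o(1)$. By lemma 1(b) and Lorden's inequality, $\|Z\|=O(|q|+1)=O(\varepsilon\sqrt T)$. Now (6), (14) and (16) give (a).

For (b), suppose that $w(n)<f(n)$, and take the cycle in (7). Then
$$C+Ef(n-\tau)<f(n)=f(n-T)+O(\varepsilon^2T).$$
By (5), (13) and lemma 2,
$$a\|Z\|^2\le|q|\,\|Z\|+O(\varepsilon^2\|Z\|^2+\varepsilon^2T),$$
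and so $\|Z\|=O(\varepsilon\sqrt T)$. Now (7) and (14)–(16) give $w(n)\ge f(n)$, a contradiction. ∎

We shall use twice the following relations:
$$\begin{gathered}\gamma_0+\lambda\Big\{\frac{(n/T-k)^2}{2t_n}+\frac12\log2\pi t_n\Big\}=\frac{aT(n-kT)^2}n+\frac\lambda2\Big\{\log\frac nT-\psi(\theta)\Big\},\\ b_k=\frac\lambda2\{\psi(k+\theta)-\psi(\theta)\}=\frac\lambda2\{\log k-\psi(\theta)+O(1/k)\}.\end{gathered} \tag{17}$$
Put $\bar w(n)=\{w(n)-\gamma_0\}/\lambda$ and $\bar\phi=1+\sup_K|\phi_K|$.

**Lemma 6.** *Let $c=0$. For $n\ge T^{1.1}/2$ with $t_n\le1$,*
$$\bar w(n)\ge-\log\{\vartheta(n/T,t_n)+1/T\}-\bar\phi t_n-T^{-0.01}\log n. \tag{18}$$

*Proof.* First let $n\le T^{1.1}$. The quantity $\gamma_0-\lambda\log(\vartheta+1/T)$ is always less than $T\log^2T$. If $F(n)=F_k(n)\le T\log^2T$, then $kT/n=1+O(T^{-1/2})$. Keeping only the $k$-th term of $\vartheta$ and using (17), we see that the same quantity is then at most $F(n)+O(T^{0.9})$. So (18) follows from lemma 4.

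For larger $n$ we use induction and lemma 5(b), with
$$\omega(y,t)=-\log\{\vartheta(y,t)+1/T\}-\bar\phi t-T^{-0.01}\log(tT^2/\nu).$$
For $1/T\le t\le1$ and $j\le6$ we have
$$|\partial_y^j\vartheta|=O\big((t^{-1}\log T)^{j/2}(\vartheta+1/T)\big).$$
Indeed, the $j$-th derivative of the $k$-th Gaussian term in (2.1) is at most a constant times $t^{-j/2}(1+r)^j$ times that term, where $r=|y-k|/\sqrt t$. The terms with $r^2\le8\log T$ give the part with $\vartheta$. The others contribute $O(t^{-j/2}T^{-2}t^{-1/2})$ in total.

Since $\vartheta_t=\frac12\vartheta_{yy}$, we may thus take for $\Lambda^2$ a large constant times $t_n^{-1}\log T$. As $t_nT\ge\nu T^{0.1}$, this gives
$$\eta=O(t_n^{-1}T^{-0.05}\log^{3/2}T)+o(1).$$
The function $-\log(\vartheta+1/T)$ solves (2.2) with $\phi=0$. Hence $\mathcal D\le-1-T^{-0.01}/t_n\le-\eta$. ∎

**Theorem 1.** *Fix $\epsilon>0$. Uniformly in all $n$ with $t_n\ge\epsilon$,*
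$$\bar w(n)\le\omega^{\phi_K}(n/T,t_n)+o(1).$$
*If $c=0$, then equality holds.*

*Proof.* By compactness, (2.4) and (2.5), it suffices to consider a sequence of values of $K$ along which $\phi_K\to\phi$ uniformly, and to prove the theorem with $\omega^\phi$. All lower bounds in this proof are for $c=0$.

Fix a small $t_0$, and let $r(t_0)$ denote quantities that are independent of $K$ and tend to zero with $t_0$. Let $t_0\le t_n\le2t_0$. Lemma 3, with $k$ nearest to $n/T$, and (17) give for large $K$
$$\bar w(n)\le\frac{\langle n/T\rangle^2}{2t_n}+\frac12\log2\pi t_n+r(t_0).$$

Put $t'=t_n-t_0^{3/2}$. The ratio of $\vartheta(y,t')$ to its largest Gaussian term is at most 3, and it is $1+r(t_0)$ when $\langle y\rangle\le\frac14$. When $\langle y\rangle\ge\frac14$, the quantity $\langle y\rangle^2(1/t'-1/t_n)$ tends to infinity as $t_0\to0$. Using lemma 6 for the lower bound, we obtain for $t_0\le t_n\le2t_0$ and large $K$
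$$\omega^0(n/T,t_n)-r(t_0)\le\bar w(n)\le\omega^0(n/T,t_n-t_0^{3/2})+r(t_0). \tag{19}$$

Fix $t_1$ and $\delta\in(0,1)$. Choose a smooth $\phi'$ with $\phi'(0)=0$ and $|\phi'-\phi|\le\delta$, and put $\tilde\omega=\omega^{\phi',t_0/2}$. By (2.3), we may replace $\omega^0$ by $\tilde\omega$ in (19). Apply lemma 5, with a fixed $\Lambda$, to the functions
$$\tilde\omega(y,t-t_0^{3/2})+3\delta t+r(t_0)\qquad\text{and}\qquad\tilde\omega(y,t)-3\delta t-r(t_0).$$
For large $K$ they have $\mathcal D\ge\delta$ and $\mathcal D\le-\delta$ respectively, while $\eta=o(1)$. By induction they bound $\bar w(n)$ from above and below for $t_0\le t_n\le t_1$. Letting $K\to\infty$, then $\delta\to0$ and $t_0\to0$, we obtain the theorem for $\epsilon\le t_n\le t_1$.

It remains to treat large $t_n$. Given $\delta>0$, choose $t_1\ge\nu$ such that $|\omega^\phi-\Omega(\phi)|\le\delta$ for $t\ge t_1/2$. Put $n_1=t_1T^2/\nu$ and $\gamma^\pm=\gamma_0+\lambda\{\Omega(\phi)\pm2\delta\}$. These two numbers are positive and $O(T\log T)$. For large $K$ we have shown that $\gamma^-\le w\le\gamma^+$ on $[n_1/2,n_1]$.

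For $n>n_1$, use in (6) the cycle $(S^*,\min(\tau_\rho,n))$. By (1), (3.3) and lemma 3, $w(n)$ exceeds the maximum of $\gamma^+$ and the values of $w$ on $[n_1/2,n)$ by at most $O(T^2e^{-\kappa n})$. Summing these errors gives $w(n)\le\gamma^++o(1)$ for all $n\ge n_1$.

For the lower bound, let $f(n)=\gamma^--1+n_1/2n$. Then $w\ge f$ on $[n_1/2,n_1]$. Suppose that $n>n_1$ is the first integer with $w(n)<f(n)$. The cycle in (7) has $C=O(T\log T)$, so $\|\tau-T\|^2=O(T\log T)$ by lemma 2. Hence
$$\Pr(\tau>n/2)=O(n^{-2}T\log T),\qquad\Pr(T/2\le\tau\le n/2)\ge\tfrac12 .$$
Since $w\ge0$ and $n_1\ge T^2$,
$$w(n)\ge E\{f(n-\tau);\tau\le n/2\}\ge f(n)+n^{-2}\{n_1T/8-O(T^2\log^2T)\}>f(n),$$
a contradiction. So $w(n)\ge\gamma^--1$ for all $n\ge n_1$. As $\delta$ was arbitrary, the theorem follows. ∎

**Theorem 2.** *Relation (3.8) holds uniformly in $n\ge\epsilon K$ and $x\le S^*+d$.*

*Proof.* Put $i_x=(x-s^*)^+/\mu$, and let $\Xi=\gamma_0+\lambda\omega^{\phi_K}((n-i_x)/T,t_n)$, which is $O(T\log T)$. We must show that $u_n(x)-H(x)=\Xi+o(T)$. By compactness and (2.5), the functions $\omega^{\phi_K}$ are uniformly equicontinuous for $t$ bounded away from zero. So on the event $|\tau-i_x|\le T^{2/3}$, theorem 1 gives $w(n-\tau)\le\Xi+o(T)$, with equality if $c=0$.

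For the upper bound, take $\tau=\min(\tau_\rho,n)$. The analogue of (6) and (1) give
$$u_n(x)-H(x)\le Ew(n-\tau)+o(1).$$
Since $\tau=(x-Y_\tau)/\mu-M_\tau$, we have $\|\tau-i_x\|=O(\sqrt T)$. So the above event fails with probability $O(T^{-1/3})$. Moreover, $w(n-\tau)\le O(T\log T)$ when $\tau\le n/2$, and the event $\tau>n/2$ has an exponentially small probability. Hence $u_n(x)-H(x)\le\Xi+o(T)$.

For the lower bound, first let $c=0$, and put $x_0=\min(x,m-\rho/p)$. The analogue of (7) and lemma 1(b) give a stopping time $\tau$ with
$$u_n(x)-H(x)\ge E\{U(x_0)-U(Y_\tau)\}+Ew(n-\tau)-O(1).$$
By (3), $U(x_0)-U(y)\ge\kappa(y-x_0)^2$ for $y\le x\le S^*+d$. The upper bound and $w\ge0$ therefore give $\|Y_\tau-x_0\|^2=O(T\log T)$. By Wald's identities, $\|\tau-i_x\|^2=O(T\log T)$. So the above event fails with probability $O(T^{-1/3}\log T)$, and $u_n(x)-H(x)\ge\Xi-o(T)$.

Now let $c>0$, and write $u_n^0=\mathcal L^n0$ for the function belonging to $c=0$. Put $J=J_\rho$. Since $-K\le J\le0$, lemma 1(a) gives $\mathcal LJ\ge J$. By lemma 1(a) and (b), $J=H+O(1)$ on $x\le S^*+d$.

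Let $j=\lceil\sqrt T\rceil$, $f(x)=jp(x-s^*)$ and $\eta=c/jp$, so that $u_0=\eta f$. Consider any policy for $j$ periods, with final stock $X$. Each stock level $y$ after ordering is at most $X+D_j$, and so
$$L(y)-\rho\ge p(s^*-y)\ge p(s^*-X-D_j).$$
Adding these $j$ inequalities and $f(X)$, we get $\mathcal L^jf\ge-j^2p\mu$. Hence $\mathcal L^nf\ge J-j^2p\mu$ for $n\ge j$. The operator $\mathcal L$ is monotone and concave, so
$$u_n-J\ge(1-\eta)(u_n^0-J)+\eta(\mathcal L^nf-J)\ge(1-\eta)(u_n^0-J)-c\mu j .$$
Since $\eta\,\Xi$ and $j$ are $o(T)$, the lower bound carries over. ∎

Relation (3.10) follows from theorem 2 and (2.5).

**Theorem 3.** *(a) In the discrete case (3.11) holds. (b) In both cases (3.12) holds.*

*Proof.* (a) The function $\Delta$ is almost periodic and not constant, and $\rho$ takes all large values. So there is a sequence $K\to\infty$ with $\Delta(\rho)\to\inf\Delta$. Along a subsequence, $\phi_K$ tends uniformly to some $\phi\ge0$. This limit is not zero, because $\sup\phi_K-\inf\phi_K$ is positive and independent of $K$. By (2.6), $\Omega(\phi_K)\to\Omega(\phi)>0$. A sequence with $\Delta(\rho)\to\sup\Delta$ gives a negative limit.

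(b) Fix a small $t>0$ and put $N=\lceil tT^2/\nu\rceil$. Suppose that, for arbitrarily large $K$, we have $|s_n-s^*|+|S_n-S^*|\le d$ for all $n$ with $N<n\le2N$.

Put $y_n(x)=\{n\mu-(x-s^*)^+\}/Q$. Choose $x\in[s^*,S^*]$ with $\langle y_{2N}(x)\rangle=\frac12-o(1)$. Start at $x$ with $2N$ periods to go, and let $X\le S^*+d$ be the stock after $N$ periods of the optimal policy. Since $\mathcal LJ\ge J$,
$$u_{2N}(x)-J(x)\ge E\{u_N(X)-J(X)\}.$$
By theorem 2,
$$\omega^{\phi_K}(\tfrac12,2t)\ge E\,\omega^{\phi_K}(y_N(X),t)-o(1). \tag{20}$$

Let $\Sigma$ be the total amount ordered. Then
$$Q\{y_N(X)-y_{2N}(x)\}=D_N-N\mu-\Sigma-(s^*-X)^+ .$$
The demand between two orders is at least $Q-O(1)$. So the expected number of intervals between orders, counting the first and last incomplete ones, is $O(tT+1)$. Each interval ends no later than the first passage below $s^*-d$. By Lorden's inequality, each therefore contributes $O(1)$ in expectation to the distance of $\Sigma+(s^*-X)^+$ from a multiple of $Q$. Hence
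$$E\langle y_N(X)-\tfrac12\rangle\le\sqrt t+O(t)+o(1),$$
where the implied constant does not depend on $t$.

For small $t$ it follows that $\langle y_N(X)\rangle\ge0.4$ with probability at least $0.9$. By (2.1) and (2.4), $\omega^{\phi_K}(y,t)=\langle y\rangle^2/2t+O(\log(1/t))$. So (20) gives
$$0.0625/t\ge0.072/t-O(\log(1/t)),$$
which is false for small $t$. Since $N\sim tK/a\nu$, this proves (3.12). ∎
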